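\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\XX}{\mathsf{X}}
\newcommand{\Cyl}{\mathcal{C}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\Def}{\operatorname{Def}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rema}{Remark}[section]

\title[Shape Maximization of Conduction Velocity]{Shape Maximization of
Conduction Velocity in Thin Three-Dimensional Bistable Fibers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Which nerve fiber carries an excitation fastest, for a given membrane area per
unit length? We study this question without the cable approximation. The
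potential is harmonic in the fiber, the bath is grounded, and the membrane
carries a capacitive current and a bistable ionic current, with no recovery
variable. The competitors are periodic Lipschitz bodies with Lipschitz
cross-sections, of any period and any topology. We prove that the round
cylinder is the exact and unique maximizer of the conduction velocity, provided
that its radius, measured in length constants, is below a threshold depending
only on the ionic law. The proof also gives a quantitative delay estimate for
fibers of finite length. For a large radius, we show that the cylinder is not
optimal.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivation}
Why should a nerve fiber be a cylinder? A. Henrot and Y. Privat \cite{HP}
proposed to look for a criterion of signal transmission whose optimizer, under a
bound on the membrane area, has this shape. They considered passive fibers of
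revolution in the cable approximation, with two criteria. For the attenuation
in time, the optimum is the thinnest admissible cylinder, so that it is selected
by a lower bound imposed on the radius. They state the same conclusion for the
attenuation in space, but there it cannot hold. Indeed, for a cylinder of radius
$a$ and length $\ell$ their criterion equals $\cosh(\ell\sqrt{2R_aG_m/a})$, which
decreases with $a$. Other passive criteria have no optimizer \cite{Pri}, or favor
tapered fibers \cite{CBS,BC}.

We answer their question for a thin excitable fiber, with the {\bf conduction
velocity} as criterion. We impose no lower bound on the radius and no symmetry,
and we do not use the cable approximation. Fibers may be beaded, bent, branched
or hollow. The round section, the constant radius and the straight axis all come
out of the optimization.

The influence of a varying diameter on conduction was studied numerically by
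S. Goldstein and W. Rall \cite{GR}, and the diameters of cylindrical branches are
optimized in \cite{CS}. The closest published theorem that we know is due to
H. Berestycki, F. Hamel and N. Nadirashvili \cite{BHN}. It concerns the KPP
equation in a periodic domain with Neumann conditions: the minimal speed is at
most the planar one, with equality only if the domain is invariant in the
direction of propagation. That speed is given by a linear eigenvalue problem,
which is not the case for a membrane with a threshold. For other reaction terms,
see \cite{Duc} for bounds based on the heat kernel and \cite{BBC,DR} for the
blocking of bistable fronts. Our problem differs from these in two more
respects. The reaction takes place on the unknown boundary, where the diffusion
is nonlocal, and the area of this boundary is constrained.

\subsection{The mathematical model}
Points of $\R^3$ are written $(x,y)\in\R\times\R^2$, and $r=|y|$. A {\it fiber} is
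a nonempty Lipschitz open set $\Omega$, either bounded or periodic in $x$ with a
bounded period cell, such that almost every section
$\Omega_x=\{y:(x,y)\in\Omega\}$ is empty or Lipschitz. By Sard's theorem, the last
condition holds if the membrane $\Gamma=\partial\Omega$ is of class $C^2$. We
denote by $\nu$ the outer normal and by $\nu_1$ its axial component.

Let $R_a$ be the resistivity of the cytoplasm, and $C_m$, $G_m$ the capacitance and
the scale of conductance of the membrane per unit area. We take a reference
radius $a_*$ as unit of length and $C_m/G_m$ as unit of time. When the bath is
grounded, the potential $u$ satisfies
\begin{equation}\label{model}
\left\{\begin{array}{ll}
\Delta u=0 & \text{in }\Omega,\\[1mm]
u_t+\dfrac{2}{\eps^2}\,\partial_\nu u=f(u)+q\,(1-u) & \text{on }\Gamma,\\[2mm]
u=0 & \text{for }t\le0,
\end{array}\right.
\qquad \eps^2=2R_aG_ma_* .
\end{equation}
Thus $\eps$ is the ratio of $a_*$ to the length constant of cable theory. The
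{\it stimulus} $q\ge0$ is a smooth function with compact support in
$\{t>0,\ x<0\}$. The ionic law $f\in C^\infty([0,1])$ has exactly one zero in
$(0,1)$, and
\begin{equation}\label{bistable}
f(0)=f(1)=0,\qquad f'(0)<0,\qquad f'(1)<0,\qquad \int_0^1f>0 .
\end{equation}
We extend $f$ smoothly, with bounded derivatives of every positive order, so that
$f>0$ on $(-\infty,0)$ and $f<0$ on $(1,\infty)$. We put $F(z)=\int_0^zf$.

System \eqref{model} is a Lipschitz perturbation of the evolution equation
associated with the Dirichlet-to-Neumann operator, which is self-adjoint and
nonnegative on $L^2(\Gamma)$. It therefore has a unique solution. Taking difference
quotients in time gives $u,u_t\in L^2_{loc}(\R;H^1(\Omega))$ and
$u_{tt}\in L^2_{loc}(\R;L^2(\Gamma))$. Testing with the positive part of a difference
gives the comparison principle, and in particular $0\le u\le1$.

The cable equation $u_t=u_{xx}+f(u)$ has an increasing front $U(t-x/c_0)$ with
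$c_0>0$, see \cite{FM}. With $\lambda:=c_0^2$, it satisfies
\begin{equation}\label{cable}
U''=\lambda\,(U'-f(U)),\qquad U(-\infty)=0,\quad U(+\infty)=1 .
\end{equation}
The ratio $U''/U'$ has a limit larger than $\lambda$ at $-\infty$, and a negative
limit at $+\infty$.

\subsection{The optimization problem}
Let $\Cyl=\{r<1\}$ be the round cylinder. The competitors are the periodic fibers
which use no more membrane than $\Cyl$:
\[
\mathcal A:=\big\{\Omega\text{ fiber with some period }L>0:\
\operatorname{area}(\Gamma\cap\{0\le x<L\})\le2\pi L\big\}.
\]
The conduction velocity is
\[
c(\Omega):=\inf\Big\{c\ge0:\ \lim_{t\to\infty}\int_{\Gamma\cap\{x>ct\}}u(t)^2=0
\ \text{ for every stimulus}\Big\}.
\]
This definition does not require the existence of a pulsating front in $\Omega$.
Our problem is to find the fibers of $\mathcal A$ with the largest velocity.

\subsubsection{The main results}
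\begin{theorem}\label{main}
There exist $0<\eps_0<\eps_1$, depending only on $f$, with the following properties.
\begin{enumerate}
\item If $\eps\le\eps_0$, the cylinder $\Cyl$ is, up to translations, the unique
maximizer of $c(\Omega)$ in $\mathcal A$.
\item If $\eps\ge\eps_1$, the cylinder is not a maximizer.
\end{enumerate}
\end{theorem}

The first claim is exact for each fixed $\eps\le\eps_0$. It follows from an
estimate in which periodicity plays no role. Let $\pi a(x)^2$ be the area of
$\Omega_x$, and set
\[
g(a):=\frac{(a-1)^2}{1+a},\qquad
\Def_\ell:=\int_0^\ell(1-a)\,dx+\int_0^\ell g(a)\,dx .
\]
If the membrane over $(0,\ell)$ has area at most $2\pi\ell$, both terms are
nonnegative, the first one by the isoperimetric inequality. They vanish together
only if this part of the fiber is a straight round cylinder of radius $1$.

\begin{theorem}\label{delay}
Let $\eps\le\eps_0$, and let $\Omega$ be a fiber such that
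$\operatorname{area}(\Gamma\cap\{0<x<\ell\})\le2\pi\ell$. For every stimulus and
every $t$,
\[
\int_{\Gamma\cap\{x\ge\ell\}}u(t)^2\le
C\Big(\int_0^\infty\!\!\int_\Gamma e^{-\lambda t'}q_t^2\,dt'\Big)
\exp\Big[\lambda\Big(t-\frac{\ell+\frac1{16}\Def_\ell}{c(\Cyl)}\Big)\Big],
\]
where $C$ depends only on $f$. Moreover $c(\Cyl)=\eps^{-1}(c_0+O(\eps^2))$.
\end{theorem}

In other words, up to a bounded time that depends on the stimulus, the excitation
is delayed with respect to the cylinder by at least a fixed multiple of the
deficit.

\begin{rema}\rm
We have not computed $\eps_0$, and we do not treat recovery variables or a
resistive bath.
\end{rema}

\subsection{Notation}
\begin{center}
\begin{tabular}{lp{10cm}}
$B$ & the unit disk of $\R^2$.\\[1mm]
$a$, $p$, $\nn$ & a planar set has area $\pi a^2$, perimeter $2\pi p$ and outer
normal $\nn$.\\[1mm]
$\mu$ & Lebesgue measure divided by $\pi$, in $\Omega$ or in a section.\\[1mm]
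$m$ & area on $\Gamma$, or length on a planar boundary, divided by $2\pi$.\\[1mm]
$\HH$ & $L^2(\R,e^{-\lambda t}dt)$, with inner product $\ip\cdot\cdot$ and norm
$\|\cdot\|$.\\[1mm]
$D$, $D^*$ & the time derivative and its adjoint $\lambda-D$ in $\HH$.\\[1mm]
$\HH^n$, $\XX^n$ & the domain of $D^n$, and $\HH^n\cap H^n(\R)$.\\[1mm]
$T_\theta$ & the shift $v\mapsto v(\cdot-\theta)$; one has
$\|T_\theta v\|^2=e^{-\lambda\theta}\|v\|^2$.\\[1mm]
$\sigma$, $\kappa$ & $\sigma=\eps^{1/2}$ and $\kappa=\eps^{3/2}$.
\end{tabular}
\end{center}
The constants $C$, and those in $O(\cdot)$, depend only on $f$. Except in
Section~\ref{thick}, $\eps$ is small in terms of $f$. For $v\in\HH^1$ we have
\begin{equation}\label{hardy}
\ip{Dv}{v}=\tfrac\lambda2\|v\|^2,\qquad \|v\|\le\tfrac2\lambda\|Dv\|,\qquad
v(t)^2\le\tfrac1\lambda e^{\lambda t}\|Dv\|^2 .
\end{equation}
For a function $\zeta\ge0$ on $\Gamma$, the coarea formula gives
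\begin{equation}\label{coarea}
\int dx\int_{\partial\Omega_x}\zeta\,dm\le\int_\Gamma\zeta\sqrt{1-\nu_1^2}\,dm .
\end{equation}

\section{The velocity of two particular fibers}
We first observe that, if $\Gamma$ is smooth, a suitable stimulus gives
$u(1)\ge1-\delta$ on any given compact subset of $\Gamma\cap\{x<0\}$, for any given
$\delta\in(0,1)$. Indeed, let $\zeta$ be a smooth cutoff function with compact
support in $\{t>0,\,x<0\}$. The harmonic extension of $(1-\delta)\zeta|_\Gamma$ has a
nonpositive normal derivative outside the support of $\zeta$. It is therefore a
subsolution as soon as $q$ is large on this support.

\subsection{The thin cylinder}
The next proposition provides a front in $\Cyl$ and a solution of the adjoint
equation. It is proved in Appendix~\ref{app}.

\begin{prop}\label{wave}
There exist $s=c_0^{-1}+O(\eps^2)$ and radial maps $W,\Psi:\R^2\to\HH$ such that
$W-U$ and $\Psi-DU$ are $O(\eps^2)$ in $C_b^{10}(\R^2;\XX^{10})$, and
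\[
\begin{array}{lll}
\Delta_yW+\eps^2s^2D^2W=0, & \Delta_y\Psi+\eps^2s^2(D^*)^2\Psi=0 & \text{in }B,\\[1mm]
\frac2{\eps^2}\partial_rW+DW=f(W),\quad &
\frac2{\eps^2}\partial_r\Psi+D^*\Psi=f'(W)\Psi\quad & \text{on }\partial B .
\end{array}
\]
\end{prop}

Thus $W(t-\eps sx,y)$ solves the first two equations of \eqref{model} in $\Cyl$,
with $q=0$. Its speed is $c_\eps:=1/(\eps s)$.

\begin{lemma}\label{lower}
We have $c(\Cyl)\ge c_\eps$.
\end{lemma}
\begin{proof}
We adapt the subsolution of Fife and McLeod \cite{FM}. First, $W\le1$ in $B$.
Otherwise the front would attain a maximum larger than $1$ on the boundary, where
$\partial_rW\ge0$, $DW=0$ and $f(W)<0$.

Let $G=W|_{r=1}$. By \eqref{bistable}, we can fix $M$ such that
$\sup(f'(U)-MU')<0$. Then $\sup(f'(G)-MG')<0$ for small $\eps$. Consider the harmonic
function
\[
\underline u=\sum_\pm W\big(t_0+(1-M\delta)t\pm\eps sx,\,y\big)-1-\delta,\qquad t\ge0 .
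\]
At each point one of the two arguments is at least $t_0$. If $G$ is evaluated at
the other one, we have on $\partial\Cyl$
\[
\underline u_t+\tfrac2{\eps^2}\partial_\nu\underline u-f(\underline u)
=\delta\,(f'(G)-MG')+O(\delta^2)+o(1)
\]
uniformly as $t_0\to\infty$. This is negative for $\delta$ small and $t_0$ large.
At $t=0$, $\underline u$ is at most $1-\delta$ and is negative for large $|x|$. After
a translation in $x$, it lies below $u(1)$ for a suitable stimulus. Hence
$c(\Cyl)\ge(1-M\delta)c_\eps$, and we let $\delta\to0$.
\end{proof}

\subsection{A thick perforated fiber}\label{thick}
We prove here the second claim of Theorem~\ref{main}. The idea is that many small
cavities turn a boundary reaction into a reaction in the volume, as in the
homogenization of Steklov problems \cite{GHL}.

Choose $z_0<1$ close to $1$ and $\delta>0$ small. By \eqref{bistable}, the solution
of $\Theta_1''+f(\Theta_1)=\delta$ starting from $z_0$ with zero slope crosses $0$ with
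a negative slope. Extend it by $z_0$ on the left. Just after the crossing,
continue it convexly to a negative constant $-z_1$. After mollification, it
satisfies $\inf(\Theta_1''+f(\Theta_1))>0$. For $X\in\R^3$, put
$\Theta(X)=\Theta_1(|X|/\sqrt\vartheta-R)$, with $R$ large and then $\vartheta$ small.
Then $\Theta=-z_1$ for $|X|\ge1/4$, and $\inf(\vartheta\Delta\Theta+f(\Theta))>0$. For
some $c_1>0$, the function $\Theta^t(x,y)=\Theta(x+1-c_1t,y)$ thus satisfies
\begin{equation}\label{strict}
\sup\big(\partial_t\Theta^t-\vartheta\Delta\Theta^t-f(\Theta^t)\big)<0 .
\end{equation}

Let $X_i$ be the points of $\eta\mathbb Z^3$ with $r\le1/3$. Remove from $\{r<1/2\}$
the closed balls of center $X_i$ and radius $r_0$, where
$4\pi r_0^2=2\eta^3/(\vartheta\eps^2)$. For $\eta$ small we obtain a smooth fiber
$\Omega$, with area $\pi+O(\eps^{-2})$ per unit length. So $\Omega\in\mathcal A$ for
large $\eps$. The harmonic function
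\[
\underline u(t,X)=-z_1-\sum_i\frac{\eta^3\,\Delta\Theta^t(X_i)}{4\pi|X-X_i|}
\]
is a Riemann sum for the Newtonian representation of $\Theta^t$. Since
$\eta^3/r_0\to0$, both $\underline u-\Theta^t$ and its time derivative tend to $0$
uniformly on $\R\times\overline\Omega$ as $\eta\to0$. On the $i$th sphere, the other
terms of the sum have a total gradient $O(1)$, so that
$\frac2{\eps^2}\partial_\nu\underline u=-\vartheta\Delta\Theta^t(X_i)+O(\eps^{-2})$. By
\eqref{strict}, $\underline u$ is a subsolution on the spheres for $\eps$ large and then
$\eta$ small. It is negative on the outer wall. Comparison gives $c(\Omega)\ge c_1$.

On $\partial\Cyl$, the Dirichlet-to-Neumann operator acts on functions of $x$ as
$v\mapsto-\frac12K*v''$. Here $K(x)=\sum_n\frac2{j_n}e^{-j_n|x|}$, and the $j_n>2$ are
the positive zeros of the Bessel function $J_0$, see \eqref{bessel}. Choose a smooth
nondecreasing $\Theta_2(z)$, equal to $e^z$ near $-\infty$ and to $2$ near $+\infty$,
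and steep where $f(\Theta_2)\ge0$, so that
$\frac{c_1}2\Theta_2'-f(\Theta_2)\ge\Theta_2/C$. We have $|K*\Theta_2''|\le C\Theta_2$.
Hence, for large $\eps$, $\Theta_2(\frac{c_1}2t-x+x_0)$ is a supersolution if $x_0$ is
chosen so that it equals $2$ on the support of $q$. Therefore
$c(\Cyl)\le c_1/2<c(\Omega)$. \qed

\section{Maximization of the velocity}
\subsection{Introduction}
We now prove Theorem~\ref{delay}. Suppose for a moment that $u$ is constant on each
section. Multiply the equation by $e^{\Phi(x)-\lambda t}u_t$, where $\Phi'=\eps k$, and
integrate first in time. We shall see that each section contributes at least
$\frac12e^\Phi(p-k^2a^2/\lambda)\|Du\|^2$. This is nonnegative for $k=c_0a^{-1/2}$, and
the convexity of $a^{-1/2}$ then singles out the cylinder.

For the true solution, this computation has a small relative error, which hides the
effect of any small deformation of $\Cyl$. The main difficulty is to remove this
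error for all shapes at once. The steps are as follows.
\begin{description}
\item[1st step] We regard $u$ as a map from $\Omega$ to $\HH$, and we prove a stability
inequality in the time variable.
\item[2nd step] We study the sections which are close to a disk, and we construct an
axis which follows their centers.
\item[3rd step] We correct the multiplier by means of $\Psi$, so that $W$ becomes an
exact critical point of the contribution of a section.
\item[4th step] We prove that the contribution of each section is nonnegative.
\item[5th step] We choose $\Phi$ and conclude.
\end{description}
The weighted functional of the first step comes from \cite{FM} and \cite{Mur}, where
the variable is the moving space coordinate. Lipschitz exponential weights are
those of the Davies--Gaffney method \cite{Dav}. The use of a quantitative
isoperimetric inequality to keep a disk exactly optimal under a small perturbation
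follows the principle of \cite{KM}.

\subsection{Use of an exponential weight in time}
For $v\in\HH^1$, let
\[
Q(v):=\tfrac12\|Dv\|^2-\lambda\int_\R e^{-\lambda t}F(v)\,dt .
\]

\begin{lemma}\label{stab}
We have $Q\ge0$ and $Q(U)=0$. If $v\in\HH^1$ and $v\ge-1/4$, then
\[
\|D(v-U)\|^2\le C\,Q(v)+C\big(\|Dv\|-\|DU\|\big)^2 .
\]
\end{lemma}
\begin{proof}
Define a Lipschitz function $h$ by $h(U)=U'$ on $(0,1)$, $h(z)=\lambda z$ for $z\le0$, and
$h(z)=0$ for $z\ge1$. By \eqref{cable}, $hh'=\lambda(h-f)$ on $(0,1)$. Hence
$\lambda F(z)\le\lambda\int_0^zh-\frac12h(z)^2$, with equality on $[0,1]$. An integration by
parts gives
\[
Q(v)\ge\tfrac12\|e\|^2,\qquad e:=Dv-h(v),
\]
with equality if $0\le v\le1$. This proves the first two assertions.

We claim that $\|D(v-T_\theta U)\|\le C\|e\|$ for some $\theta\in(-\infty,+\infty]$, where
$T_\infty U=0$. Fix $z_0\in(0,1)$ such that $h'\ge\lambda$ on $(-\infty,z_0]$. If $v<z_0$
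everywhere, then $\ip ev\le-\frac\lambda2\|v\|^2$, and $\theta=\infty$ works.

Otherwise, shift $v$ so that it first reaches $z_0$ at the time $t_0$ where $U=z_0$.
The function $w=e^{-\lambda t/2}(v-U)$ solves
\[
w'=\big(\alpha-\tfrac\lambda2\big)w+e^{-\lambda t/2}e,\qquad w(t_0)=0,\qquad
\alpha:=\frac{h(v)-h(U)}{v-U}.
\]
The coefficient $\alpha$ is bounded, and $\alpha\ge\lambda$ for $t<t_0$. Also
$\alpha\le\lambda/4$ for $t\ge t_1$, with $t_1$ independent of $v$. This is because $h$ is
nonincreasing near $1$ and beyond, and $-h(z)/(1-z)\le\lambda/5$ on $[-\frac14,1)$. On
both sides of $t_0$, the Duhamel kernel is therefore bounded by
$Ce^{-\lambda|t-t'|/4}$. So $\|v-U\|\le C\|e\|$, and the claim follows from
$D(v-U)=\alpha(v-U)+e$.

Finally, integrating $\|\partial_\theta T_\theta DU\|=e^{-\lambda\theta/2}\|D^2U\|$ gives
$\|D(T_\theta U-U)\|\le C\big|\|DT_\theta U\|-\|DU\|\big|$. We conclude by the triangle
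inequality.
\end{proof}

For the solution of \eqref{model}, we have the pointwise identity
\[
u_t^2-f(u)u_t=\tfrac12u_t^2+\tfrac12(u_t-h(u))^2+(\partial_t-\lambda)\frac{h(u)^2}{2\lambda}.
\]
Test \eqref{model} with $e^{-\lambda t}u_t$ on $(0,T)$ and let $T\to\infty$. We obtain
$u\in H^1(\Omega;\HH)$ and $Du\in L^2(\Gamma;\HH)$. Next, test the differentiated equation
with $e^{-\lambda t}u_{tt}$. We obtain $u\in H^1(\Omega;\HH^1)$ and
$D^2u\in L^2(\Gamma;\HH)$. With $i=q(1-u)$, we then have
\begin{equation}\label{weak}
\frac1{\eps^2}\int_\Omega\ip{\nabla u}{\nabla\zeta}\,d\mu+\int_\Gamma\ip{Du-f(u)}{\zeta}\,dm
=\int_\Gamma\ip i\zeta\,dm
\end{equation}
for all $\zeta\in H^1(\Omega;\HH)$. The same holds for the equation differentiated in time.

\subsection{Sections close to a disk}
Let $\omega\subset\R^2$ be a bounded Lipschitz open set. With $Y=2y/(1+r^2)$, define
\[
\beta(\omega):=2\pi\int_{\partial\omega}(1-Y\cdot\nn)\,dm
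=2\pi\int_{\partial\omega}\frac{|y-\nn|^2}{1+r^2}\,dm .
\]
Since $\dv Y=4(1+r^2)^{-2}$, the divergence theorem gives
\begin{equation}\label{beta}
\beta(\omega)+\pi(a-1)^2=2\pi(p-a)+\int_{\omega\triangle B}|\dv Y-1|\,dy .
\end{equation}
For $v\in H^1(\omega;\HH^1)$ and $\eta_1\in L^2(\omega;\HH)$, we write $\eta'=\nabla_yv/\eps$ and
\begin{equation}\label{defV}
\mathcal V:=\int_\omega\big(\|Dv\|^2+\|\eta_1\|^2+\|\eta'\|^2\big)d\mu
+\int_{\partial\omega}\|Dv\|^2dm .
\end{equation}

\begin{lemma}\label{radial}
Assume that $\beta(\omega)+(a-1)^2\le d\le1/4$.
\begin{enumerate}
\item We have $p\le C$, $|\omega\triangle B|\le C\sqrt d$ and
\[
\int_{\omega\triangle B}\min(1,|r-1|)\,d\mu+\int_{\partial\omega}\min(1,|y-\nn|^2)\,dm\le Cd .
\]
\item Let $I(\omega)=\int_\omega A\,d\mu+\int_{\partial\omega}A_0\,dm$, where $A,A_0$ are radial
with $C^2_b$ norms at most $M$. Then $I(\omega)=I(B)+l\,(a-1)+O(Md)$, where $l=O(M)$ does not
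depend on $\omega$.
\item Let $A,A_0,A_1$ be radial functions and $A_2$ a radial vector field, all
$\HH$-valued with $C^1_b$ norms at most $M$. Put
\[
I_1(\omega)=\int_\omega\big(\ip Av+\ip{A_1}{\eta_1}+\ip{A_2}{\eta'}\big)d\mu
+\int_{\partial\omega}\ip{A_0}v\,dm .
\]
If $I_1(B)=0$ for all $(v,\eta_1)$, then $|I_1(\omega)|\le CM\sqrt{d\,\mathcal V}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) This follows from \eqref{beta} and the definition of $\beta$. For the measure of
$\omega\triangle B$, treat separately the annulus $|r-1|<\sqrt d$.

(2) Up to an error $O(M\beta)$, we may replace $A_0$ by $A_0Y\cdot\nn$. The divergence
theorem then reduces the claim to the case where $A_0=0$ and $A$ is bounded and Lipschitz.
In that case $I(\omega)-I(B)=A|_{r=1}(a^2-1)+O(Md)$ by (1).

(3) Let $V=y\int_0^1A(\varrho y)\varrho\,d\varrho$, cut off outside $\{r\le2\}$, so that
$\dv V=A$ in $B$. Integrating by parts,
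\[
I_1(\omega)=\int_\omega\big(\ip{A-\dv V}v+\ip{A_1}{\eta_1}+\ip{A_2-\eps V}{\eta'}\big)d\mu
+\int_{\partial\omega}\ip{A_0+2V\cdot\nn}v\,dm .
\]
The assumption implies that $A_1$ and the divergence of the radial field $A_2-\eps V$
vanish in $B$. Hence $A_2=\eps V$ in $B$, and then $A_0+2V\cdot y=0$ on $\partial B$. The
coefficients above are therefore $O(M\min(1,(r-1)_+))$ in $\omega$, and
$O(M\min(1,|y-\nn|))$ on $\partial\omega$. We conclude by (1) and the Cauchy--Schwarz
inequality.
\end{proof}

No Poincar\'e or trace inequality holds uniformly for such sets. As a substitute we use
the Robin form
\[
R_\omega(\rho):=\frac1\sigma\int_\omega|\nabla\rho|^2d\mu+\int_{\partial\omega}\rho^2dm .
\]
Let $\Lambda(a)$ be its first eigenvalue in $L^2(\mu)$ on the disk of radius $a$. The
explicit solution by Bessel functions gives
\begin{equation}\label{Lambda}
\Lambda(a)=\Upsilon(\sigma a)/a,\qquad \Upsilon\text{ analytic near }0,\quad\Upsilon(0)=1 .
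\end{equation}
For $a=1$, the first eigenfunction extends to a radial function $\varphi$ on $\R^2$ with
$\varphi-1=O(\sigma)$ in $C^{4}_b$. We use two known results. On any bounded Lipschitz open
set of area $\pi a^2$, the first eigenvalue of $R_\omega$ is at least $\Lambda(a)$
\cite{Bos,Dan}, and the second one is at least $\Lambda(a/\sqrt2)$ \cite{Ken}.

\begin{lemma}\label{robin}
Assume that $\beta(\omega)+(a-1)^2\le d\le1/4$. Let $\rho\in H^1(\omega)$ be nonnegative, and
define $\bar\rho\ge0$ by $\int_\omega\rho^2=\bar\rho^2\int_\omega\varphi^2$. Then
\[
R_\omega(\rho-\bar\rho\varphi)\le C\Big(R_\omega(\rho)-\Lambda(a)\int_\omega\rho^2d\mu
+d\int_\omega\rho^2d\mu\Big).
\]
\end{lemma}
\begin{proof}
Let $\varphi_\omega\ge0$ be a normalized first eigenfunction of $\omega$. Assume that
$\int\rho^2d\mu=1$, and write $\rho=\alpha\varphi_\omega+\rho^\perp$ with $\alpha\in[0,1]$.
Since $\Lambda(a/\sqrt2)\ge\frac65\Lambda(a)$, we have
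$R_\omega(\rho)-\Lambda(a)\ge\frac16R_\omega(\rho^\perp)$. As
$(1-\alpha)^2\le\int(\rho^\perp)^2d\mu$, it follows that
\[
R_\omega(\rho-\varphi_\omega)\le2R_\omega(\rho^\perp)\le12\,(R_\omega(\rho)-\Lambda(a)).
\]
We apply this to $\rho$ and to $\bar\rho\varphi$. It remains to check that
$R_\omega(\varphi)-\Lambda(a)\int_\omega\varphi^2d\mu\le Cd$. By Lemma~\ref{radial} and
\eqref{Lambda}, this quantity equals $l(a-1)+O(d)$, with $l$ independent of $\omega$. It is
nonnegative on all the disks centered at $0$, for which we can take $d=O((a-1)^2)$. Hence
$l=0$.
\end{proof}

We now construct the axis. Given a curve $\gamma(x)\in\R^2$, put
\begin{equation}\label{defd}
d:=\beta(\Omega_x-\gamma)+(a-1)^2+|\gamma'|^2+\int_{\partial\Omega_x}\nu_1^2\,dm,\qquad
\iota:=\int_{\partial\Omega_x}\nu_1\,dm .
\end{equation}

\begin{lemma}\label{axis}
Under the assumptions of Theorem~\ref{delay}, there exist a $1$-Lipschitz function
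$\chi:\R\to[0,1]$ supported in $(0,\ell)$, and a curve $\gamma$ which is $1$-Lipschitz on each
component of $\{\chi>0\}$, with the following properties. We have $a\le2$ on $\{\chi>0\}$,
and the set $E=\{\chi=1,\ d\le1/4\}$ satisfies
\[
\int_Ed\,dx+\int_{(0,\ell)\setminus E}(1+p)\,dx+\Big|\int_E\iota\,dx\Big|\le C_0(\Def_\ell+1),
\]
where $C_0\ge1$ is an absolute constant.
\end{lemma}
\begin{proof}
In this proof all constants are absolute. Put $\delta(x)=p-a+g(a)$, so that $p\le\delta+3$.
The inequality of N. Fusco and V. Julin \cite{FJ} states that a planar set $\omega$ has a
translate such that $\int_{\partial\omega}|\nn-y/r|^2dm\le C(p-a)$. By the divergence theorem,
this means that
\[
2\pi(p-a)+\int_{\omega\triangle aB}\Big|\frac1r-\frac1a\Big|\,dy\le C(p-a).
\]
Together with \eqref{beta} and Lemma~\ref{radial}(1), this shows that a section with
$\delta(x)\le\delta_0$, for a small constant $\delta_0$, has a center $\gamma_x$ such that
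\begin{equation}\label{center}
\beta(\Omega_x-\gamma_x)+|\Omega_x\triangle(B+\gamma_x)|^2\le C\delta(x).
\end{equation}

For an interval $I\subset(0,\ell)$, let $\Gamma_I$ be the membrane over $I$, and put
$\Def(I)=m(\Gamma_I)+\int_I(g(a)-a)\,dx$. This is a nonnegative measure of total mass at most
$\Def_\ell$. By \eqref{coarea},
\[
\int_I\delta\,dx\le\Def(I),\qquad \int_{\Gamma_I}\nu_1^2\,dm\le2\Def(I).
\]
Call an integer $j$ {\it good} if $I_j=(j-2,j+2)$ lies in $(0,\ell)$ and
$\delta_j:=\Def(I_j)\le\delta_0$. At most $C(\Def_\ell+1)$ integers of $[0,\ell+1]$ are not good.

Let $j$ be good. Then $m(\Gamma_{I_j})\le C$. The symmetric difference of two sections over
$I_j$ lies in the projection of $\Gamma_{I_j}$ on the $y$-plane, so its area is at most
$2\pi\int_{\Gamma_{I_j}}|\nu_1|\,dm\le C\sqrt{\delta_j}$. Pick $x_j\in I_j$ with
$\delta(x_j)\le\delta_j$, and put $\gamma(j)=\gamma_{x_j}$. By \eqref{center},
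\[
|\Omega_x\triangle(B+\gamma(j))|\le C\sqrt{\delta_j}\qquad\text{for all }x\in I_j .
\]
Hence $a\le2$ on $I_j$, and $|\gamma(j+1)-\gamma(j)|^2\le C(\delta_j+\delta_{j+1})\le1$ if $j+1$ is
also good.

Let $\chi$ be the piecewise affine function equal to $1$ at the good integers and to $0$ at
the others. Let $\gamma$ be affine between consecutive good integers, and locally constant
on the rest of $\{\chi>0\}$. Suppose that $j,j+1$ are good, that $x\in(j,j+1)$ and that
$\delta(x)\le\delta_0$. Then $|\gamma(x)-\gamma_x|^2\le C(\delta(x)+\delta_j+\delta_{j+1})$. By
\eqref{center} and the definition of $\beta$, the same bound holds for
$\beta(\Omega_x-\gamma(x))$. Summing over $j$, we get
$\int_{\{\chi=1\}}\min(1,d)\,dx\le C\Def_\ell$. This bounds the first two terms of the statement.

For the last term, \eqref{coarea} shows that $\int\chi\iota\,dx$ differs by at most
$\Def_\ell$ from
\[
\int_\Gamma\chi\nu_1\,dm=\tfrac12\int\chi'a^2\,dx=O(\Def_\ell+1).
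\]
Since $|\iota|\le p$, the part of $\int\chi\iota\,dx$ outside $E$ is bounded by the second term.
\end{proof}

\subsection{A corrected energy identity}
Put $k_*:=\lambda s$, so that $k_*^2=\lambda+O(\eps^2)$. Define radial maps
\[
\psi:=\Psi-DW-\kappa D^*DW,\qquad
P:=s\Big(\kappa D^*(2D-\lambda)DW-D^*\psi+\frac{2\ip{DW}{D\psi}}{\lambda\|W\|^2}\,W\Big).
\]
Both are $O(\kappa)$ in $C^{10}_b(\R^2;\HH^7)$, and $\psi$ is also $O(\kappa)$ pointwise in time.
For $y\in\R^2$ and $u\in\HH\setminus\{0\}$, define $\theta=\theta(y,u)$ by
$\|T_\theta W(y)\|=\|u\|$, and set
\[
N(y,u):=T_\theta\psi,\qquad
Z(y,u):=\ip{T_\theta P}u-\frac{\ip{DP}W}{\lambda\|W\|^2}\,\|u\|^2 .
\]
Both are set to $0$ at $u=0$, as are their derivatives in the formulas below. We have
$N(y,T_\vartheta u)=T_\vartheta N(y,u)$ and $Z(y,T_\vartheta u)=e^{-\lambda\vartheta}Z(y,u)$. Denoting by
$\partial$ the derivative in $u$, we have for $n+j\le4$
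\begin{equation}\label{NZ}
\|\nabla_y^n\partial^jN\|\le C\kappa\|u\|^{1-j},\qquad
\|\nabla_y^n\partial^jZ\|\le C\kappa\|u\|^{2-j}.
\end{equation}
At $u=W(y)$, a direct computation gives
\begin{equation}\label{atW}
N=\psi,\qquad \partial N\,\zeta=\frac{2\ip W\zeta}{\lambda\|W\|^2}\,D\psi,\qquad
\partial Z\,\zeta=\ip P\zeta .
\end{equation}

Let $k(x)\in[0,2k_*]$ be measurable and vanish outside $(0,\ell)$. Put
$\Phi=\eps\int_0^xk$ and $\xi=(\xi_1,\xi')=\nabla u/\eps$. We evaluate $N$ and $Z$ at
$(y-\gamma(x),u)$, and we add three identities:
\begin{itemize}
\item \eqref{weak} with $\zeta=e^\Phi(Du+\chi N)$;
\item the time derivative of \eqref{weak}, with $\zeta=\kappa e^\Phi Du$;
\item the divergence theorem for $\eps^{-1}\partial_x(e^\Phi\chi Z)$.
\end{itemize}
The chain rule applies because of \eqref{NZ}, and because $\nabla u=0$ almost everywhere on
$\{u=0\}$. We obtain
\begin{equation}\label{identity}
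\int_\Omega e^\Phi\mathcal L\,d\mu+\int_\Gamma e^\Phi\mathcal B\,dm
=\int_\Gamma\big(\ip i{Du}+\kappa\ip{Di}{Du}\big)dm,
\end{equation}
where
\begin{align*}
\mathcal L&=\tfrac\lambda2\|\xi\|^2+k\ip{\xi_1}{Du}+\kappa\|D\xi\|^2
+\kappa k\ip{D\xi_1}{Du}+\mathcal L_1,\\
\mathcal B&=\tfrac12\|Du\|^2+Q(u)+\kappa\ip{(\tfrac\lambda2-f'(u))Du}{Du}+\mathcal B_1,\\
\mathcal L_1&=\chi\big(\ip\xi{\partial N\,\xi}+\partial Z\,\xi_1\big)
+\big(\chi k+\tfrac{\chi'}\eps\big)\big(\ip{\xi_1}N+Z\big)\\
&\qquad+\tfrac\chi\eps\Big(\ip{\xi'}{\nabla_yN}
-\gamma'\cdot\big(\ip{\xi_1}{\nabla_yN}+\nabla_yZ\big)\Big),\\
\mathcal B_1&=\chi\big(\ip{Du-f(u)}N-\tfrac2\eps Z\nu_1\big).
\end{align*}
Since $\kappa/\eps=\sigma$, the bounds \eqref{NZ} give
\begin{equation}\label{rough}
|\mathcal L_1|\le C\sigma(\|\xi\|^2+\|Du\|^2),\qquad
\mathcal B\ge(\tfrac12-C\sigma)\|Du\|^2\ge\tfrac14\|Du\|^2 .
\end{equation}

The contribution of a section $\omega=\Omega_x-\gamma(x)$ is
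\[
\mathcal E(u,\xi_1):=\int_\omega\mathcal L\,d\mu+\int_{\partial\omega}\mathcal B\,dm .
\]
From now on, $u\in H^1(\omega;\HH^1)$ and $\xi_1\in L^2(\omega;\HH^1)$ are independent variables,
$\xi'=\nabla_yu/\eps$, and $k,\chi,\chi',\gamma',\nu_1$ are parameters. A time shift $T_\vartheta$ of
$(u,\xi_1)$ multiplies $\mathcal E$ by $e^{-\lambda\vartheta}$. The {\it reference parameters} are
$\omega=B$, $k=k_*$, $\chi=1$ and $\chi'=\gamma'=\nu_1=0$.

\begin{lemma}\label{critical}
For the reference parameters, $\mathcal E$ and its first variation vanish at
$(u,\xi_1)=(W,-sDW)$.
\end{lemma}
\begin{proof}
At this point $\lambda\xi_1+k_*DW=0$. By \eqref{atW}, the derivative of $\mathcal L$ with respect
to $\xi_1$ is therefore represented by
\[
\kappa sD^*(\lambda-2D)DW-sD\psi-\frac{2s\ip{DW}{D\psi}}{\lambda\|W\|^2}W+\lambda s\psi+P ,
\]
which is zero by the definition of $P$.

Consider now the cylinder, with $\Phi=\eps k_*x$. For a map $u$ which is smooth in time, put
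$\zeta[u]=e^\Phi(Du+\kappa D^*Du+N)$. By construction, $e^\Phi\mathcal E$ equals
\begin{equation}\label{slice}
\int_B\Big(\frac{\ip{\nabla u}{\nabla\zeta[u]}}{\eps^2}+\frac{\partial_x(e^\Phi Z)}\eps\Big)d\mu
+\int_{\partial B}\ip{Du-f(u)}{\zeta[u]}\,dm .
\end{equation}
The front $u_*=T_{\eps sx}W$ solves the equation. Moreover $\zeta[u_*]=e^\Phi T_{\eps sx}\Psi$ is
harmonic and satisfies the adjoint boundary condition, by Proposition~\ref{wave}. For $u=u_*$,
\eqref{slice} is the $x$-derivative of
$\int_B(\eps^{-2}\ip{\partial_xu_*}{\zeta[u_*]}+\eps^{-1}e^\Phi Z)\,d\mu$. This quantity is constant
because $k_*=\lambda s$. So $\mathcal E=0$.

Integrate \eqref{slice} in $x$, and vary $u_*$ in the direction $\varrho(x)T_{\eps sx}v$, where $v$ is
smooth and $\varrho\in C_c^\infty(\R)$ has integral $1$. The variation of $\zeta[u]$ contributes
nothing, because $u_*$ is a solution. The variation of the other occurrences of $u$ contributes
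nothing, by the adjoint equation and because the term in $Z$ is a derivative. On the other hand,
the derivative in $\xi_1$ vanishes, so the total variation equals the derivative of $\mathcal E$ with
respect to $u$ in the direction $v$. That derivative is therefore zero.
\end{proof}

\subsection{Study of the problem on one section}
Fix $\tau:=1/(32C_0)$, with $C_0$ given by Lemma~\ref{axis}.

\begin{prop}\label{section}
There exist a constant $C_1$ and numbers $\varkappa_1,\varkappa_2=O(\sigma)$, independent of the
section, such that $\mathcal E(u,\xi_1)\ge0$ for all $0\le u\le1$ and all $\xi_1$ in each of the
following cases:
\begin{enumerate}
\item $a\le4$ and $k=k_*(1-C_1\sigma)\min(2,a^{-1/2})$;
\item $\chi=1$, $\chi'=0$, $d\le1/4$ and
$k=k_*\big(a^{-1/2}-\tau d+\varkappa_1(a-1)+\varkappa_2\iota\big)$, with $d$ and $\iota$ as in
\eqref{defd}.
\end{enumerate}
\end{prop}
\begin{proof}
(1) We have $\kappa\|D\xi'\|^2=\sigma^{-1}\|\nabla_yDu\|^2$. Use \eqref{rough}, and minimize with
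respect to $\xi_1$ and $D\xi_1$ separately. Since $R_\omega\ge\Lambda(a)$, we get
\[
\mathcal E\ge\frac12\Big((1-C\sigma)\Lambda(a)-\frac{k^2}\lambda-C\sigma\Big)\int_\omega\|Du\|^2d\mu .
\]
By \eqref{Lambda}, this is nonnegative if $C_1$ is large enough.

\smallskip
(2) The case $u=0$ is clear. Otherwise, after a time shift, we may assume that
\begin{equation}\label{phase}
\int_\omega\|Du\|^2d\mu=\int_\omega\|DW\|^2d\mu .
\end{equation}
Put
\[
v=u-W,\qquad\eta_1=\xi_1+sDW,\qquad z=\varphi\,DU+Dv,\qquad\rho=\|z\|,
\]
and let $\eta'$ and $\mathcal V$ be as in \eqref{defV}. Note that $a-1$, $\iota$, $\gamma'$ and $k-k_*$
are $O(\sqrt d)$. We write $\mathcal E=\mathcal M+\mathcal P$, with main part
\begin{align*}
\mathcal M:={}&\int_\omega\Big(\frac\lambda2\Big\|\xi_1+\frac k\lambda Du\Big\|^2+\frac\lambda2\|\eta'\|^2
+\frac{\|\nabla_yDv\|^2}{2\sigma}\Big)d\mu+\int_{\partial\omega}Q(U+v)\,dm\\
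&+\frac12\Big(\frac1\sigma\int_\omega\|\nabla_yz\|^2d\mu+\int_{\partial\omega}\|z\|^2dm
-\Lambda(1)\frac{k^2}{k_*^2}\int_\omega\|z\|^2d\mu\Big).
\end{align*}
For the reference parameters, $\mathcal M$ and its first variation vanish at $(v,\eta_1)=0$. This is
because $U$ minimizes $Q$ and $\varphi$ is an eigenfunction in $B$. By Lemma~\ref{critical}, the same
is true of $\mathcal P$.

\smallskip
{\it The perturbation.} The density of $\mathcal P$ in $\omega$ is the sum of $\mathcal L_1$ and of
\begin{gather*}
\tfrac\lambda2(\|\xi'\|^2-\|\eta'\|^2),\qquad
\tfrac1\sigma\big(\|\nabla_yDu\|^2-\tfrac12\|\nabla_yz\|^2-\tfrac12\|\nabla_yDv\|^2\big),\\
\tfrac{k^2}2\big(\tfrac{\Lambda(1)}{k_*^2}\|z\|^2-\tfrac1\lambda\|Du\|^2\big),\qquad
\kappa\|D\xi_1\|^2+\kappa k\ip{D\xi_1}{Du}.
\end{gather*}
Its density on $\partial\omega$ is the sum of $\mathcal B_1$ and of
\[
\tfrac12(\|Du\|^2-\|z\|^2),\qquad Q(W+v)-Q(U+v),\qquad
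\kappa\ip{(\tfrac\lambda2-f'(u))Du}{Du}.
\]
We expand each term to first order in $(v,\eta_1,\eta')$, and we move the time derivatives onto the
coefficients. All the coefficients are $O(\sigma)$, in $C^2_b$ at order zero and in
$C^1_b(\R^2;\HH)$ at order one. This follows from \eqref{NZ} and from the estimates
$W-U=O(\eps^2)$, $\varphi-1=O(\sigma)$ and $\Lambda(1)/k_*^2-1/\lambda=O(\sigma)$.

All the remainders are bounded below by $-C\sigma(\|Dv\|^2+\|\eta_1\|^2+\|\eta'\|^2)$ in $\omega$, and by
$-C\sigma\|Dv\|^2$ on $\partial\omega$. Let us check this term by term.
\begin{itemize}
\item The first two terms in $\omega$ and the first one on $\partial\omega$ are affine. The third term in
$\omega$ has the remainder $O(\sigma)\|Dv\|^2$. The fourth has the remainder
$\kappa\|D\eta_1\|^2+\kappa k\ip{D\eta_1}{Dv}\ge-C\kappa\|Dv\|^2$.
\item For $Q(W+v)-Q(U+v)$, the remainder is $O(\sup_t|W-U|\,\|v\|^2)$, since $f''$ is bounded.
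\item The remainder of $f'(u)u_t^2$ is pointwise $O(v^2+v_t^2)$, since $W_t$, $f'$, $f''$ and $f'''$ are
bounded.
\item For $\mathcal L_1$ and $\mathcal B_1$, if $\|v\|\le\frac12\|W\|$ we use Taylor's formula and
\eqref{NZ}. The only other ingredient is
$\ip{f(W+v)-f(W)-f'(W)v}\psi=O(\sup_t|\psi|\,\|v\|^2)$. If $\|v\|>\frac12\|W\|$, we bound separately the
term and its affine part, using \eqref{NZ} and the fact that $\|W\|$ is bounded below.
\end{itemize}

Next we expand the affine parts in $k-k_*$, $\gamma'$ and $\nu_1$. The terms which contain two or more
factors among these and $(v,\eta_1,\eta')$ contribute $O(\sigma(d+\mathcal V))$. Five kinds of terms are
left. Below, the $l_j=O(\sigma)$ are numbers which depend only on $f$ and $\eps$.
\begin{itemize}
\item The term of order zero is radial and vanishes for $\omega=B$. By Lemma~\ref{radial}(2), it equals
$l_1(a-1)+O(\sigma d)$.
\item The term linear in $(v,\eta_1,\eta')$ vanishes identically for $\omega=B$. By
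Lemma~\ref{radial}(3), it is $O(\sigma\sqrt{d\,\mathcal V})$.
\item The term linear in $k-k_*$ equals $l_2(k-k_*)+O(\sigma d)$, by Lemma~\ref{radial}(2).
\item The term linear in $\gamma'$ is the integral over $\omega$ of an odd function of $y$. It is
$O(\sigma|\gamma'|\,|\omega\triangle B|)=O(\sigma d)$.
\item The term linear in $\nu_1$ is $-\frac2\eps\int_{\partial\omega}Z(y,W(y))\nu_1\,dm$. As $Z(y,W(y))$ is
radial, it equals $l_3\iota+O(\sigma d)$ by Lemma~\ref{radial}(1).
\end{itemize}
Inserting the value of $k$, we obtain
\begin{equation}\label{Pbound}
\mathcal P\ge\big(l_1+l_2k_*(\varkappa_1-\tfrac12)\big)(a-1)+(l_3+l_2k_*\varkappa_2)\,\iota
-C\sigma(d+\mathcal V).
\end{equation}

\smallskip
{\it The main part.} By \eqref{phase},
\begin{equation}\label{mass}
\int_\omega\rho^2d\mu-\|DU\|^2\int_\omega\varphi^2d\mu=2\int_\omega\ip{\varphi DU-DW}{Dv}\,d\mu
=O\big(\sigma\min(1,\sqrt{\mathcal V})\big).
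\end{equation}
Hence $\int_\omega\rho^2d\mu$ lies between two positive constants. It equals
$n_0+O(\sqrt d+\sqrt{\mathcal V})$, where $n_0=\|DU\|^2\int_B\varphi^2d\mu$. By \eqref{Lambda},
$\Lambda(a)/\Lambda(1)=a^{-1}+l_4(a-1)+O(\sigma d)$. Since $a^{-1}-(a^{-1/2}-\tau d)^2\ge\tau d$, we find
\[
\frac{\Lambda(a)}{\Lambda(1)}-\frac{k^2}{k_*^2}\ge\tau d+(l_4-2\varkappa_1)(a-1)-2\varkappa_2\iota-C\sigma d .
\]
Multiply this by $\frac12\Lambda(1)\int_\omega\rho^2d\mu$ and add \eqref{Pbound}. The terms linear in $a-1$
and $\iota$ cancel if
\[
\tfrac12\Lambda(1)n_0(l_4-2\varkappa_1)+l_1+l_2k_*(\varkappa_1-\tfrac12)=0,\qquad
-\Lambda(1)n_0\varkappa_2+l_3+l_2k_*\varkappa_2=0 .
\]
These two equations define $\varkappa_1,\varkappa_2=O(\sigma)$. Since $|\nabla_y\rho|\le\|\nabla_yz\|$, we
arrive at
\begin{equation}\label{EG}
\mathcal E\ge\mathcal G-C\sigma(d+\mathcal V),
\end{equation}
where $\mathcal G$ is the following sum of nonnegative terms:
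\begin{align*}
\mathcal G:={}&\int_\omega\Big(\frac\lambda2\Big\|\xi_1+\frac k\lambda Du\Big\|^2+\frac\lambda2\|\eta'\|^2
+\frac{\|\nabla_yDv\|^2}{2\sigma}\Big)d\mu+\int_{\partial\omega}Q(U+v)\,dm\\
&+\frac12\Big(R_\omega(\rho)-\Lambda(a)\int_\omega\rho^2d\mu\Big)
+\frac{\tau d}2\,\Lambda(1)\int_\omega\rho^2d\mu .
\end{align*}

\smallskip
{\it Coercivity.} Clearly $d\le C\mathcal G$. Lemma~\ref{robin} and \eqref{mass} give
\[
\int_{\partial\omega}\big(\rho-\varphi\|DU\|\big)^2dm\le C\mathcal G+C\sigma^2\mathcal V .
\]
Since $\rho=\varphi\|DU+\varphi^{-1}Dv\|$, we have
\[
\big|\|D(U+v)\|-\|DU\|\big|\le2\big|\rho-\varphi\|DU\|\big|+C\sigma\|Dv\| .
\]
Moreover $U+v=u-(W-U)\ge-1/4$. Lemma~\ref{stab}, applied at almost every point of $\partial\omega$, yields
$\int_{\partial\omega}\|Dv\|^2dm\le C\mathcal G+C\sigma^2\mathcal V$. The same bound follows for
$\int_\omega\|Dv\|^2d\mu$, which is at most $R_\omega(\|Dv\|)/\Lambda(a)$. It also follows for
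$\int_\omega\|\eta_1\|^2d\mu$, because
\[
\eta_1=\Big(\xi_1+\frac k\lambda Du\Big)-\frac k\lambda Dv-\frac{k-k_*}\lambda DW .
\]
Altogether $d+\mathcal V\le C\mathcal G+C\sigma^2\mathcal V$. For small $\eps$ this gives
$d+\mathcal V\le C\mathcal G$, and \eqref{EG} gives $\mathcal E\ge0$.
\end{proof}

\subsection{Conclusion}
Let $\chi$, $\gamma$ and $E$ be given by Lemma~\ref{axis}. On $E$, we define $k$ as in case (2) of
Proposition~\ref{section}. On the rest of $(0,\ell)$, we define it as in case (1) if $a\le4$, and by $k=0$
if $a>4$. Where $k=\chi=\chi'=0$, we have $\mathcal L\ge0$. Thus almost every section gives a nonnegative
contribution. By \eqref{coarea} and $\mathcal B\ge0$, the part of the left side of \eqref{identity} which
lies over $(0,\ell)$ is nonnegative.

Since $Di=(1-u)Dq-q\,Du$ and $q\ge0$, the right side of \eqref{identity} is at most
\[
\int_{\Gamma\cap\{x\le0\}}\big(\tfrac14\|Du\|^2+C\|Dq\|^2\big)dm .
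\]
By \eqref{rough}, it follows that
\begin{equation}\label{final}
e^{\Phi(\ell)}\int_{\Gamma\cap\{x\ge\ell\}}\|Du\|^2dm\le C\int_\Gamma\|Dq\|^2dm .
\end{equation}

It remains to estimate $\Phi(\ell)$. Put $k_0(a)=1+\frac12(1-a)+\frac18g(a)$. We have
\[
a^{-1/2}-1-\tfrac12(1-a)=\frac{(\sqrt a-1)^2(\sqrt a+2)}{2\sqrt a}\ge\tfrac14g(a).
\]
So $k_0\le\min(2,a^{-1/2})$ for $a\le4$, while $k_0<0$ for $a>4$. Therefore
\[
\frac k{k_*}\ge k_0(a)+\varkappa_1(a-1)+
\begin{cases}\varkappa_2\iota-\tau d&\text{on }E,\\ -C\sigma(1+p)&\text{on }(0,\ell)\setminus E.\end{cases}
\]
We integrate, using $\int_0^\ell(1-a)\,dx\ge0$, Lemma~\ref{axis} and $\tau C_0=1/32$. This gives
\[
\int_0^\ell\frac k{k_*}\,dx\ge\ell+\tfrac18\Def_\ell-\big(\tfrac1{32}+C\sigma\big)(\Def_\ell+1)
\ge\ell+\tfrac1{16}\Def_\ell-1 .
\]
Since $\eps k_*=\lambda/c_\eps$, \eqref{final} and \eqref{hardy} give the estimate of Theorem~\ref{delay},
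with $c_\eps$ in place of $c(\Cyl)$.

Let now $\Omega\in\mathcal A$ have period $L$. Applying this estimate with $\ell=nL$, where
$nL\le ct<(n+1)L$, we obtain
\[
c(\Omega)\le c_\eps\Big(1+\frac{\Def_L}{16L}\Big)^{-1}.
\]
For $\Omega=\Cyl$, this and Lemma~\ref{lower} show that $c(\Cyl)=c_\eps$, which completes the proof of
Theorem~\ref{delay}. For any $\Omega\in\mathcal A$, it shows that $c(\Omega)<c(\Cyl)$ unless $\Def_L=0$. In
that case $a=p=1$ and $\nu_1=0$ almost everywhere. The sections are then unit disks which do not depend on
$x$, so $\Omega$ is a translate of $\Cyl$. This proves the first claim of Theorem~\ref{main}. \qed

\appendix
\section{The front of the cylinder when $\eps\to0$}\label{app}
We prove Proposition~\ref{wave}. Fix $n=30$, and put
\begin{equation}\label{bessel}
S(y,\zeta):=\frac{J_0(r\zeta)}{J_0(\zeta)},\qquad
b(\zeta):=\frac{2J_1(\zeta)}{\zeta J_0(\zeta)}=\sum_{j\ge1}\frac4{\zeta_j^2-\zeta^2},
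\end{equation}
where $\zeta_j$ is the $j$th positive zero of $J_0$. Then $\Delta_yS+\zeta^2S=0$, and
$\partial_rS=-\frac12\zeta^2b$ at $r=1$. For $|\operatorname{Re}\zeta|\le1$ and $r\le1$, we have
\begin{equation}\label{symbols}
|b-1|\le C\min(1,|\zeta|^2),\qquad|\nabla_y^j(S-1)|\le C_j|\zeta|^2(1+|\zeta|)^j .
\end{equation}
A bounded holomorphic function on the strip $0\le\operatorname{Re}z\le\lambda$ defines, through the
Laplace transform, bounded functions of $D$ and of $D^*$ on $\XX^n$.

Take $\delta=\eps s$ as the small parameter and $\alpha=s^{-2}$ as an unknown. The map $W=S(y,\delta D)G$
solves the required equations if
\begin{equation}\label{eqG}
-D^2b(\delta D)G+\alpha\,(DG-f(G))=0 .
\end{equation}
For $\delta=0$, a solution is $(G,\alpha)=(U,\lambda)$.

For large $z$ in the strip, each term of the series for $-z^2b(\delta z)$ has an argument close to $0$. So,
for a large constant $M$,
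\[
|M-z^2b(\delta z)|\ge\frac{1+|z|^2}{C(1+\delta|z|)}\qquad\text{on the whole strip.}
\]
Let $K_\delta(z)$ be the inverse of this symbol. The functions $K_\delta$ and $zK_\delta$ depend continuously
on $\delta\ge0$ in the uniform norm. At $\delta=0$ this follows from \eqref{symbols}, which gives
$(1+|z|)|K_\delta-K_0|\le C\delta$. With $G=U+w$, equation \eqref{eqG} becomes
\[
w+K_\delta(D)\big[-Mw-b(\delta D)D^2U+\alpha(DU+Dw-f(U+w))\big]=0 .
\]
The left side is $C^1$ in $(w,\alpha)\in\XX^n\times\R$. It is continuous in $(w,\alpha,\delta)$, together with
its differential, and it is $O(\delta^2)$ at $(0,\lambda)$. At $\delta=0$, its differential at that point is
\[
(w,\dot\alpha)\mapsto K_0(D)\big[L_0w+\dot\alpha\lambda^{-1}D^2U\big],\qquad
L_0:=D^*D-\lambda f'(U).
\]

The operator $L_0$ is the classical linearization around the bistable front, see \cite[\S5.4]{Hen}. In
$L^2(\R)$ and in $\HH$, it is Fredholm, with kernel $\R\,DU$ and range $\{\ip\cdot{DU}=0\}$. The same then holds
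in the intersection, because the other solutions of $L_0w=0$ grow exponentially at $-\infty$. Since
$\ip{D^2U}{DU}=\frac\lambda2\|DU\|^2\ne0$, the differential is an isomorphism from
$\{w\in\XX^n:\ip w{DU}=0\}\times\R$ onto $\XX^n$. The implicit function theorem gives a solution, continuous in
$\delta$, with $w=O(\delta^2)$ and $\alpha=\lambda+O(\delta^2)$. The function $\eps=\delta\sqrt\alpha$ takes all
small positive values.

Let now $L_\delta=-D^2b(\delta D)+\alpha(D-f'(G))$. Differentiating \eqref{eqG} gives $L_\delta DG=0$. Let
$L_\delta^*$ be the adjoint in $\HH$. The operator $K_\delta(D^*)L_\delta^*$ converges in norm on $\XX^n$ to
$K_0(D^*)L_0$, and $L_\delta^*DU=O(\delta^2)$. By a Neumann series, we can solve
\[
L_\delta^*(DU+w_1)=\vartheta\,DU,\qquad\ip{w_1}{DU}=0,
\]
with $w_1=O(\delta^2)$ in $\XX^n$ and $\vartheta\in\R$. Taking the inner product with $DG$ shows that
$\vartheta=0$. We set $\Psi=S(y,\delta D^*)(DU+w_1)$.

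The estimates of Proposition~\ref{wave} on $\overline B$ follow from \eqref{symbols}, since $D^2G$ is bounded
in $\XX^{n-2}$. Finally, we extend $W-U$ and $\Psi-DU$ to $\R^2$ by a bounded extension operator in the
variable $r$. \qed

\end{document}
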